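# Distributed Gradient Tracking With Randomly Placed Constraint Sets: A Dimension-Free Linear Rate Below a Sharp Codimension Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient tracking loses its linear convergence guarantee when the agents have different constraint sets. We show that in high dimension this loss is confined to an exponentially rare set of relative positions. The objective is smooth and strongly convex, with a small random linear term. The local sets are closed convex sets, independently rotated at random and slightly translated. Our only condition on their shapes is that they contain truncated cones whose normalized statistical codimensions sum to at most $1-\varepsilon$. Once the dimension exceeds a polynomial in the other parameters, the dual function has quadratic growth, outside an exponentially unlikely event, with a constant independent of the dimension and of the shapes. Consequently, a corrected gradient tracking method with constant step-sizes converges globally at a dimension-free linear rate over any fixed strongly connected digraph. The threshold is sharp: for cones whose codimensions sum to at least $1+\varepsilon$, the problem is infeasible outside an exponentially unlikely event.**

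***Index Terms*—Different constraint sets, distributed optimization, gradient tracking, linear convergence, phase transition, unbalanced graphs.**

## I. Introduction

Gradient tracking solves smooth strongly convex problems at a linear rate with a constant step-size. This remains true over unbalanced graphs [2], [3] and under a constraint shared by all agents [4].

Private constraints are harder. Cheng, Liang, Fan, and Hong [1] showed that inserting local projections can destroy the correct fixed point, and obtained squared error $O(1/T)$ with diminishing step-sizes. The method in [5] allows a constant step-size, with sublinear guarantees. The method in [6] attains $O(1/T^2)$ using $O(T\ln T)$ communication rounds on digraphs. For general private nonsmooth terms, a dimension-independent linear rate is impossible in the worst case [7].

Known linear rates rest on regularity of the particular instance. They cover polyhedra [8], sets with an intersection property [9], and $C^2$-cone reducible sets under a genericity condition [10]. Dual quadratic growth under Slater-type conditions is studied in [11], and [10] exhibits sets with weaker growth. The constants depend on the instance, and a Slater radius does not control them (see Section III-A).

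Random models have also been considered. Smoothed analysis gives linear rates for matrix games, with polynomial dependence on the dimension [12]. State evolution describes splitting methods under Haar rotations for a fixed number of iterations as the dimension grows [13]. Conic integral geometry determines when randomly rotated cones intersect [14], [15].

In this article, we ask whether a linear rate holds for typical relative positions of the sets, uniformly over their shapes and the dimension. The contributions are as follows.

1) We add Dykstra's correction [16] to push–pull gradient tracking [3]. With constant step-sizes that do not depend on the sets, its last iterate has squared error $O(1/T)$ under Slater's condition. It converges linearly under dual quadratic growth.
2) Our main result establishes this growth for randomly placed convex sets below a codimension threshold. In sufficiently high dimension, the constant is dimension-free and the failure probability is exponentially small. No polyhedrality, boundary smoothness, or strict complementarity is needed. To our knowledge, no such bound was known for general convex sets.
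3) For cones, the problem is typically infeasible above the same threshold. Thus the dimension-free linear rate persists up to any fixed margin from the loss of feasibility.

Section II formulates the problem, Section III presents the algorithm and the theorems, Section IV gives examples, and Section V concludes. The theorems are proved in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbb B(\rho)$ for the closed ball of radius $\rho$ about $0\in\mathbb R^m$. Bold letters denote stacked vectors, as in $\mathbf y=\mathrm{col}\{y_i\}_{i=1}^n$. For a closed convex set $\mathcal X$, $P_{\mathcal X}$ is the projection and $h_{\mathcal X}$ is the support function. The conjugate of $F$ is $F^*$. The letter $C$ denotes absolute constants that may change between occurrences.

Let $\theta$ be uniform on the unit sphere. The normalized statistical codimension of a closed convex cone $\mathcal C\subseteq\mathbb R^m$ is
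$$\delta(\mathcal C)=\mathbb E\,\mathrm{dist}^2(\theta,\mathcal C).$$
It equals $k/m$ for a subspace of codimension $k$, and $1/2$ for a self-dual cone [14]. The polar cone is $\mathcal C^\circ$.

### B. Graph Theory

*Assumption 1:* The digraph on the $n\ge2$ agents is fixed and strongly connected, and every node has a self-loop.

Let $[\phi_{ij}]$ and $[\psi_{ij}]$ be row and column stochastic, respectively, with positive entries exactly on the edges. Let $\pi$ and $u$ be their positive stochastic left and right Perron vectors. Set
$$\tilde\Phi=([\phi_{ij}]-\mathbf 1\pi^\top)\otimes I_m,\qquad \tilde\Psi=([\psi_{ij}]-u\mathbf 1^\top)\otimes I_m .$$
Fix $\gamma<1$ larger than both spectral radii. The norm $\|\mathbf w\|_\Phi=\sup_{k\ge0}\gamma^{-k}\|\tilde\Phi^k\mathbf w\|$ satisfies $\|\tilde\Phi\mathbf w\|_\Phi\le\gamma\|\mathbf w\|_\Phi$. It is equivalent to $\|\cdot\|$ with constants independent of $m$. Define $\|\cdot\|_\Psi$ likewise.

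### C. Problem Formulation

Agent $i$ knows $f_i$ and a nonempty closed convex set $\mathcal X_i$. The agents solve
$$\min_x\ F(x):=\sum_{i=1}^nf_i(x)\quad\text{s.t.}\quad x\in\mathcal X_o:=\bigcap_{i=1}^n\mathcal X_i. \tag{1}$$

*Assumption 2:* The gradients of all $f_i$ and of $F$ are $L$-Lipschitz on $\mathbb R^m$, and $F$ is $\mu$-strongly convex.

Put $\kappa=L/\mu$, and denote the solution by $x^*$. The dual function is
$$D(\mathbf y)=F^*\Big(-\sum_iy_i\Big)+\sum_ih_{\mathcal X_i}(y_i),\qquad D^*=\inf D.$$
Given a length scale $R$, we say that $D$ has *growth constant* $\Lambda\ge L$ if it has a minimizer $\mathbf y^*$ and
$$D(\mathbf y)-D^*\ge\frac{\|\mathbf y-\mathbf y^*\|^2}{2\Lambda}\quad\text{whenever } D(\mathbf y)-D^*\le LR^2. \tag{2}$$

The main result concerns random placements of fixed shapes $\mathcal K_i$.

*Assumption 3:* The sets $\mathcal K_i$ are closed and convex. For some $r>0$ and $\varepsilon\in(0,1]$, there are closed convex cones $\mathcal C_i$ with
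$$\mathcal C_i\cap\mathbb B(r)\subseteq\mathcal K_i,\qquad \sum_i\delta(\mathcal C_i)\le1-\varepsilon .$$

A common interior ball, as assumed in [1], is the case $\mathcal C_i=\mathbb R^m$, $\varepsilon=1$.

*Assumption 4:* For deterministic $f_i^0$ and $\mathcal K_i$,
$$f_i(x)=f_i^0(x)-\tfrac1n\langle a,x\rangle,\qquad \mathcal X_i=b_i+U_i\mathcal K_i .$$
Here $a$ is uniform in $\mathbb B(Lr)$, $b_i$ is uniform in $\mathbb B(\sigma)$ with $\sigma>0$, $U_i$ is Haar distributed on $O(m)$, and all are independent. The scale $R$ satisfies $R\ge r$ and $\sum_i\|\nabla f_i^0(0)\|\le LR$.

The radius $r$ can always be decreased, so $a$ and the $b_i$ may be made small. The rotations are not small.

## III. Algorithm Design and Convergence

### A. Counterexamples

Neither rotations nor translations alone give a uniform growth constant. Take $n=2$, $L=1$, $R=3r$, and $F(x)=\frac12\|x-3re_1-a\|^2$.

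First omit the translations, and let $\mathcal X_1=\mathbb B(r)$ and $\mathcal X_2=\mathbb B(r+\eta)$ with $0<\eta\le r$. Rotations have no effect. The optimal multiplier has length $s\ge r/2$ and belongs to the agent with the tighter constraint. Handing it to the other agent moves $\mathbf y$ by $\sqrt2s$ and raises $D$ by $s\eta$. Thus $\Lambda\ge r/(2\eta)$, which is unbounded as $\eta\to0$.

Next omit the rotations, and let $\mathcal X_i=b_i+\{x:\langle e_1,x\rangle\le r\}$ with $\sigma\le r/2$. The same computation applies with $\eta=|\langle e_1,b_1-b_2\rangle|$. Hence $\Lambda$ is typically at least of order $r\sqrt m/\sigma$.

### B. Gradient Tracking With Corrected Projection

**Algorithm 1: Corrected Projected Gradient Tracking.**

**Input:** $\alpha,\beta>0$, $x_i(0)=y_i(0)=0$, $g_i(0)=\nabla f_i(0)$.

**For** $t=0,1,\dots$, each agent computes
$$\begin{aligned}
z_i(t+1)&=P_{\mathcal X_i}\{x_i(t)+y_i(t)/\beta\},\\
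y_i(t+1)&=y_i(t)+\beta\,[x_i(t)-z_i(t+1)],\\
x_i(t+1)&=\textstyle\sum_j\phi_{ij}x_j(t)-\alpha g_i(t),\\
g_i(t+1)&=\textstyle\sum_j\psi_{ij}g_j(t)+\nabla f_i(x_i(t+1))-\nabla f_i(x_i(t))+y_i(t+1)-y_i(t).
\end{aligned}$$

As in [1], each agent uses one gradient, one projection, and two transmitted vectors per iteration.

*Theorem 1:* Under Assumptions 1 and 2, there are $\alpha,\beta,K_1,K_2>0$, depending only on the weights, $\mu$, and $L$, with the following properties. Let
$$\mathrm{Err}(T)=\sum_i\big(\|x_i(T)-x^*\|^2+\|z_i(T+1)-x^*\|^2\big).$$

(i) If $\mathcal X_o$ has nonempty interior, then $\mathrm{Err}(T)=O(1/T)$.

(ii) If (2) holds, $\mathcal X_o\cap\mathbb B(R)\ne\emptyset$, and $\sum_i\|\nabla f_i(0)\|\le2LR$, then
$$\mathrm{Err}(T)\le K_1R^2\,(1+K_2/\Lambda)^{-T}\quad\text{for all }T\ge0. \tag{3}$$

### C. Dimension-Free Rate and Its Threshold

*Theorem 2:* There are absolute constants $C_0,C_1\ge1$ such that the following holds. Under Assumptions 1–4, suppose that
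$$\Xi:=\frac R\sigma\ge\Big(\frac{2n\kappa R}{\varepsilon r}\Big)^{C_0}\quad\text{and}\quad m\ge\Xi^{C_1}.$$
Then, with probability at least $1-\exp(-m/\Xi^{C_1})$, problem (1) is feasible, and (2) and (3) hold with
$$\Lambda=\Xi^{C_1}L .$$

*Theorem 3:* Let Assumption 4 hold, where the $\mathcal K_i$ are closed convex cones with $\sum_i\delta(\mathcal K_i)\ge1+\varepsilon$ for some $\varepsilon\in(0,1]$. Then $\mathcal X_o=\emptyset$ with probability at least $1-Cn\exp(-\varepsilon^2m/(Cn^2))$.

*Remark 1:* In Theorem 2, the shapes enter only through $r$ and $\varepsilon$. A single event covers all iterations, so there is no error floor. Since (2) concerns $D$ alone, it also applies to other dual methods.

*Remark 2:* The theorem is an average-case statement for large $m$. The exponents produced by the proof are large and have not been optimized.

## IV. Illustrative Examples

An $\ell_1$ ball or nuclear-norm ball with Euclidean inradius $r$ satisfies Assumption 3 with $\mathcal C_i=\mathbb R^m$.

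Next, let one agent hold an orthant or a positive semidefinite cone, and let another hold a subspace of codimension $k$. Theorem 2 applies when $k\le(\frac12-\varepsilon)m$, and Theorem 3 applies when $k\ge(\frac12+\varepsilon)m$.

For other sets, Assumption 3 can be checked by computing one expectation.

*Proposition 1:* Let $\mathcal K\ni0$ be closed and convex. Put $\delta=\mathbb E\,\mathrm{dist}^2(\rho\theta,\mathcal K)/\rho^2$ for some $\rho>0$, and let $0<\eta\le(1-\delta)/8$. Then some closed convex cone satisfies
$$\mathcal C\cap\mathbb B(\eta\rho/4)\subseteq\mathcal K,\qquad\delta(\mathcal C)\le\delta+8\eta+Ce^{-\eta^2m/C}.$$

*Proof:* The set $\mathcal K$ has a point of norm at least $(1-\sqrt\delta)\rho\ge4\eta\rho$. Let $\bar z=\mathbb EP_{\mathcal K}(\rho\theta)\in\mathcal K$. If $\|\bar z\|\ge\eta\rho$, take $k=\eta\rho\bar z/\|\bar z\|$. Otherwise, take any $k\in\mathcal K$ of norm $4\eta\rho$. In both cases, $\langle k,\bar z\rangle\ge-\|k\|^2/4$.

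Let $\mathcal K'=\{z\in\mathcal K:\langle k,z\rangle\ge-\|k\|^2/2\}$, and let $\mathcal C$ be the closed cone generated by $k+\mathcal K'$. For $z\in\mathcal K'$, the point $(k+z)/2$ lies in $\mathcal K$ and has norm at least $\|k\|/4$. This gives the inclusion.

By concentration on the sphere, $P_{\mathcal K}(\rho\theta)\in\mathcal K'$ except with probability $Ce^{-\eta^2m/C}$. When it does, $\mathrm{dist}(\theta,\mathcal C)\le\mathrm{dist}(\rho\theta,\mathcal K)/\rho+4\eta$. Both normalized distances are at most one, so the bound follows. □

For example, let every $\mathcal K_i$ be the box $[-h/\sqrt m,h/\sqrt m]^m$. The inequality $(s-s_0)_+\le s^2/(4s_0)$ gives $\delta\le3\rho^2/(16h^2)$. Take $\rho=h/\sqrt n$ and $\eta=1/(32n)$. For large $m$, Assumption 3 then holds with $\varepsilon=1/2$ and $r=h/(128n^{3/2})$, although the inradius tends to zero.

## V. Conclusion

For randomly placed convex sets in high dimension, a codimension condition guarantees dual quadratic growth with a dimension-free constant. Constant step-size gradient tracking then converges linearly over unbalanced graphs. For cones, the condition matches the feasibility threshold. The best dependence on $n$, $\varepsilon$, and $\sigma$ remains open.

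## Appendix

The plan for Theorem 2 is as follows. By duality, (2) amounts to a quadratic upper bound on the optimal value as a function of the translations. We show that the solution responds to perturbations in a positive fraction of all directions, and that the stiff directions of different agents are well separated. These facts bound the Hessian of the value function at a typical point. A count of critical points then makes the bound global.

The change of variables below is of Kac–Rice type. The counting step is inspired by topology trivialization for random landscapes [17] and by the touching paraboloids of [18].

### A. Technical Lemmas

Let $N(\mathcal C)$ be a random variable with $\mathbb P\{N=k\}=v_{m-k}(\mathcal C)$, where the $v_j$ are the conic intrinsic volumes.

*Lemma 1 ([14, Secs. 5 and 6], [15], [19, Sec. 6.5]):* For closed convex cones, the following hold.

(a) $\mathbb EN=m\delta(\mathcal C)$ and $\mathbb P\{|N-\mathbb EN|\ge sm\}\le Ce^{-s^2m/C}$.

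(b) $\mathbb P\{N=0\}=\mathbb P\{\theta\in\mathcal C\}$, and $N(\mathcal C^\circ)$ has the law of $m-N(\mathcal C)$.

(c) Averaged over independent Haar $U_i$, the variable $N(\bigcap_iU_i\mathcal C_i)$ has the law of $\min\{m,\sum_iN(\mathcal C_i)\}$, with independent summands.

For a smooth map $Z$ from $O(m)$ to the skew-symmetric matrices, set $Z'(O)[W]=\frac d{ds}Z(Oe^{sW})|_{s=0}$. This is an operator on skew-symmetric matrices with the Frobenius inner product.

*Lemma 2:* Suppose that $\|Z\|\le\ell$, $\|Z'\|\le\ell$, and $\operatorname{rank}Z'\le m$ everywhere. For Haar $O$ and $0<\eta\le2\ell$,
$$\mathbb P\{\operatorname{tr}Z'(O)>\eta m\}\le e^{-\eta^2m/(8\ell^2)}.$$

*Proof:* Let $s=\eta/(4\ell^2)$, so that $s\ell\le1/2$. The map $O\mapsto Oe^{sZ(O)}$ has Jacobian $\det(I+s\mathcal AZ')$, where
$$\mathcal A[W]=\int_0^1e^{\xi sZ}We^{-\xi sZ}d\xi,\qquad\|\mathcal A\|\le1,\quad\|\mathcal A-I\|\le s\ell .$$
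The map is homotopic to the identity, so its Jacobian has mean one. Apply $\ln|1+\lambda|\ge\operatorname{Re}\lambda-|\lambda|^2$, valid for $|\lambda|\le1/2$, to the at most $m$ nonzero eigenvalues. This gives
$$\ln\det(I+s\mathcal AZ')\ge s\operatorname{tr}Z'-2ms^2\ell^2 .$$
Markov's inequality completes the proof. □

*Lemma 3:* Let $c\in(0,1)$, $m\ge20/c$, $A\succ0$, and $B\succeq0$. Let $Q$ have rank at most two and nuclear norm at most $\lambda$, where $\lambda\ge1$. Suppose that $U\in O(m)$ has density proportional to
$$e^{m\operatorname{tr}(Q^\top U)}\Delta(U),\qquad\Delta(U)=\det(A+UBU^\top),$$
with respect to Haar measure. If subspaces $\mathcal S,\mathcal T$ satisfy $\dim\mathcal S+\dim\mathcal T\le(1-c)m$, then
$$\mathrm{dist}(Uw,\mathcal T)\ge\frac{c^{3/2}}{1000\sqrt\lambda}\|w\|\quad\forall w\in\mathcal S, \tag{4}$$
except with probability $C(m\lambda)^{25}e^{-c^2m/256}$.

*Proof:* Let $\nu$ be the law of $U$ without the factor $\Delta$. We first bound the second moment of $\Delta$ under $\nu$, and then prove (4) under $\nu$.

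*Haar moments.* Diagonalize $A$ and $B$. By Cauchy–Binet, $\Delta$ is a nonnegative combination of squared minors of $O_1UO_2$, with $O_1,O_2$ fixed and orthogonal.

The squared determinant of a $k\times k$ standard Gaussian matrix is a product of independent $\chi^2_1,\dots,\chi^2_k$ variables. Its ratio of second moment to squared mean is $(k+1)(k+2)/2\le m^2$. By QR factorization of an $m\times k$ Gaussian matrix, it also equals a squared Haar minor times an independent factor. The ratio for the squared minor is therefore no larger. Minkowski's inequality gives
$$\mathbb E_{\rm Haar}\Delta^2\le m^2(\mathbb E_{\rm Haar}\Delta)^2. \tag{5}$$

*Transfer to $\nu$.* Let $O_\varphi$ rotate a fixed plane by the angle $\varphi$. Its minors are affine in $(\cos\varphi,\sin\varphi)$. Thus, for orthogonal $O$ and $j\in\{1,2\}$, the function $\varphi\mapsto\Delta(UO_\varphi O)^j$ is a nonnegative trigonometric polynomial of degree at most four.

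For $\rho\le1$, the maximum of such a polynomial is at most $C\rho^{-8}$ times its average on $[-\rho,\rho]$. To see this, substitute $\tan(\varphi/2)$ and use equivalence of norms on polynomials of degree eight. Take $\rho=1/(m\lambda)$. Right multiplication by a plane rotation of angle at most $\rho$ changes the density of $\nu$ by a factor at most $e$. Hence, for all $\varphi$ and $O$,
$$\mathbb E_\nu\Delta(UO_\varphi O)^j\le C(m\lambda)^8\,\mathbb E_\nu\Delta(UO)^j .$$
If $O$ is a product of two plane rotations, it follows that $\mathbb E_\nu\Delta(UO)^j$ and $\mathbb E_\nu\Delta^j$ agree within a factor $C(m\lambda)^{16}$.

Let $e_1,e_2$ be an orthonormal basis of a plane $\mathcal L$ containing the row space of $Q$. Choose such a product $O$, independently of $U$, so that $(O^\top e_1,O^\top e_2)$ is a uniform orthonormal pair. The density of $\nu$ depends only on $(Ue_1,Ue_2)$. Averaging over $O$ therefore shows that $UO$ is Haar distributed. With (5),
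$$\mathbb E_\nu\Delta^2\le C(m\lambda)^{50}(\mathbb E_\nu\Delta)^2. \tag{6}$$

*The plane $\mathcal L$.* Enlarge $\mathcal S$ to contain $\mathcal L$, and $\mathcal T$ to contain a plane that includes the range of $Q$. The new dimensions $d,k\ge2$ satisfy $d+k\le(1-c)m+4$.

Under Haar measure, the $k\times2$ block $Y=P_{\mathcal T}U|_{\mathcal L}$ has density proportional to $\det(I-Y^\top Y)^{(m-k-3)/2}$ on $\|Y\|<1$ [20, Ch. 7]. The exponent is at least $cm/4$. Also, $\operatorname{tr}(Q^\top U)$ is linear in $Y$ and bounded by $\lambda$ in absolute value.

Put $\eta=c/(20\lambda)$, and apply $Y\mapsto(1-\eta)Y$ to the set $\{1-\|Y\|^2\le\eta/9\}$. The Haar density gains a factor at least $9^{cm/4}\ge e^{cm/2}$. The volume and the exponential weight together lose a factor at most $e^{5\eta\lambda m}=e^{cm/4}$. The set thus has $\nu$-probability at most $e^{-cm/4}$. Outside it,
$$\mathrm{dist}(Uw,\mathcal T)\ge\gamma_1\|w\|\quad\forall w\in\mathcal L,\qquad\gamma_1=\sqrt\eta/3 .$$

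*The remaining directions.* Given $U|_{\mathcal L}$, the image of $\mathcal S'=\mathcal S\cap\mathcal L^\perp$ is a uniform $(d-2)$-dimensional subspace of $(U\mathcal L)^\perp$. Represent it as the range of a standard Gaussian matrix. The space $(\mathcal T+U\mathcal L)^\perp$ has dimension at least $d-2+cm/2$.

For $p\ge q$, each of the bounds $\sqrt p\pm(\sqrt q+s)$ on the singular values of a $p\times q$ Gaussian matrix fails with probability at most $e^{-s^2/2}$ [21]. Take $s=c\sqrt m/8$. Apply the upper bound to our matrix and the lower bound to its projection onto $(\mathcal T+U\mathcal L)^\perp$. Except with probability $2e^{-c^2m/128}$,
$$\mathrm{dist}(Uw',\mathcal T+U\mathcal L)\ge\gamma_2\|w'\|\quad\forall w'\in\mathcal S',\qquad\gamma_2=c/24 .$$

Now let $w\in\mathcal L$, $w'\in\mathcal S'$, and $h=\mathrm{dist}(U(w+w'),\mathcal T)$. Then $\gamma_2\|w'\|\le h$ and $\gamma_1\|w\|\le h+\|w'\|$. Hence $\|w+w'\|\le3h/(\gamma_1\gamma_2)$, which gives (4). So (4) fails with $\nu$-probability at most $3e^{-c^2m/128}$. Cauchy–Schwarz and (6) finish the proof. □

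Let $\mathcal N$ be the law $N(0,\sigma^2I/m)$ on $\mathbb R^{nm}$, and let $\mathcal B_k=\{\mathbf b:\max_i\|b_i\|\le k\sigma\}$.

*Lemma 4:* Let $v:\mathbb R^{nm}\to\mathbb R$ be $C^\infty$ and convex, with $\|\nabla_{b_i}v\|\le M$ for all $i$. Let $0<\tau\le\min\{1/(4\Lambda_0),\sigma/(3M)\}$, and let $v_\tau$ be the Moreau envelope of $v$ with parameter $\tau$. The set of $\mathbf b\in\mathcal B_1$ at which
$$v(\mathbf b+\mathbf w)\le v(\mathbf b)+\langle\nabla v(\mathbf b),\mathbf w\rangle+\frac{\|\mathbf w\|^2}{2\tau}\quad\forall\mathbf w \tag{7}$$
fails has $\mathcal N$-measure at most
$$\mathcal N\big(\mathcal B_2\cap\{\|\nabla^2v\|>\Lambda_0\}\big)+3e^{nm\tau(2\Lambda_0+8M/\sigma)}\,\mathcal N\big(\mathcal B_2\cap\{\|\nabla^2v_\tau\|>\Lambda_0\}\big).$$

*Proof:* Put $G_\pm(\mathbf b)=\mathbf b\pm\tau\nabla v(\mathbf b)$ and $H=\nabla^2v(\mathbf b)$. The preimages of $\mathbf q$ under $G_-$ are the critical points of the coercive function $\|\cdot-\mathbf q\|^2/(2\tau)-v$. If $\mathbf b$ is the only preimage, it is the global minimizer, which is exactly (7).

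Let $\mathcal F$ consist of the $\mathbf b\in\mathcal B_1$ where (7) fails and $\|H\|\le\Lambda_0$. It suffices to bound $\mathcal N(\mathcal F)$. Each point of $G_-(\mathcal F)$ has at least two preimages and lies in $\mathcal W=\{\max_i\|q_i\|\le\sigma+\tau M\}$.

The map $G_-$ is a bounded perturbation of the identity, so it has degree one. At a regular value, the number of preimages is therefore $2N_-+1$, where $N_-$ counts those with negative Jacobian. If this number exceeds one, it is at most $3N_-$. Almost every value is regular by Sard's theorem.

On $\mathcal F$, $\det(I-\tau H)\ge e^{-2nm\tau\Lambda_0}$. The density $\varrho$ of $\mathcal N$ varies by a factor at most $e^{4nm\tau M/\sigma}$ between points of $\mathcal B_2$ whose blocks differ by at most $2\tau M$. The area formula gives
$$\mathcal N(\mathcal F)\le3e^{nm\tau(2\Lambda_0+4M/\sigma)}\int_{\mathcal W}\varrho\,N_-\,d\mathbf q .$$
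Let $\mathcal F'=\{\mathbf b:G_-(\mathbf b)\in\mathcal W,\ \det(I-\tau H)<0\}$. Since $H\succeq0$,
$$\int_{\mathcal W}\varrho N_-=\int_{\mathcal F'}\varrho(G_-)\,|\det(I-\tau H)|\le e^{4nm\tau M/\sigma}\int_{\mathcal F'}\varrho(G_+)\det(I+\tau H).$$
The map $G_+$ is a diffeomorphism, so the last integral is $\mathcal N(G_+(\mathcal F'))$. On $\mathcal F'$ we have $G_+(\mathbf b)\in\mathcal B_2$ and $\|H\|>1/\tau$. Thus $\nabla^2v_\tau(G_+(\mathbf b))=H(I+\tau H)^{-1}$ has norm above $1/(2\tau)>\Lambda_0$, and the bound follows. □

### B. Proof of Theorem 1

A superscript $+$ denotes the next iterate. Let $\hat x(\mathbf y)$ minimize $F(x)+\langle\sum_iy_i,x\rangle$. This map is $(\sqrt n/\mu)$-Lipschitz. Put $\bar x=\sum_i\pi_ix_i$, $d=\|\mathbf y^+-\mathbf y\|$, and
$$e_1=\|\bar x-\hat x(\mathbf y)\|,\quad e_2=\|\mathbf x-\mathbf 1\otimes\bar x\|_\Phi,\quad e_3=\Big\|\mathbf g-u\otimes\sum_ig_i\Big\|_\Psi .$$

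Column stochasticity gives $\sum_ig_i=\sum_i(\nabla f_i(x_i)+y_i)$. Hence $\|\mathbf g\|=O(e_1+e_2+e_3)$ and
$$\bar x^+=\bar x-\alpha\pi^\top u\Big[\nabla F(\bar x)+\sum_iy_i\Big]+O(\alpha(e_2+e_3)).$$
Let $\omega=\mu\pi^\top u$ and $\alpha\le1/L$. For a constant $K$ depending only on the weights, $\mu$, and $L$,
$$\begin{aligned}
e_1^+&\le(1-\alpha\omega)e_1+K\alpha(e_2+e_3)+Kd,\\
e_2^+&\le\gamma e_2+K\alpha(e_1+e_2+e_3),\\
e_3^+&\le\gamma e_3+Ke_2+K\alpha(e_1+e_2+e_3)+Kd .
\end{aligned}$$

Choose $w_2,w_3>0$ with $Kw_3=w_2(1-\gamma)/2$ and $K(w_2+w_3)\le\omega/2$. Set $E=e_1+w_2e_2+w_3e_3$ and $\lambda=\alpha\omega/2$. For small fixed $\alpha$ and a constant $K'$, we get $E^+\le(1-\lambda)E+K'd$ and $\|\mathbf x-\mathbf 1\otimes\hat x(\mathbf y)\|\le K'E$. In particular,
$$(E^+)^2\le(1-\lambda)E^2+K'^2d^2/\lambda. \tag{8}$$

The vector $y_i^+$ is normal to $\mathcal X_i$ at $z_i^+$. Therefore $\mathbf s=\mathbf z^+-\mathbf 1\otimes\hat x(\mathbf y^+)$ belongs to $\partial D(\mathbf y^+)$, and
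$$\|\mathbf s+(\mathbf y^+-\mathbf y)/\beta\|\le K'E+nd/\mu. \tag{9}$$
Convexity now gives $D(\mathbf y^+)-D(\mathbf y)\le-d^2/\beta+K'Ed+nd^2/\mu$.

Let $V=D(\mathbf y)-D^*+LE^2$. For small fixed $\beta$, Young's inequality, (8), and (9) yield
$$V-V^+\ge\frac{d^2}{2\beta}+\frac{\lambda L}2E^2\ge K''\big(\|\mathbf s\|^2+(E^+)^2\big), \tag{10}$$
where $K''>0$ depends only on the weights, $\mu$, and $L$.

In case (i), an interior ball makes $D$ coercive. Thus $D$ has a minimizer $\mathbf y^*$ in both cases, and its optimality condition gives $\hat x(\mathbf y^*)=x^*$ and $D^*=-F(x^*)$. Strong convexity and $h_{\mathcal X_i}(y_i)\ge\langle y_i,x^*\rangle$ give $\frac\mu2\|\hat x(\mathbf y)-x^*\|^2\le D(\mathbf y)-D^*$. Also, $\|\mathbf z^+-\mathbf x\|^2=d^2/\beta^2\le2V/\beta$. Hence $\mathrm{Err}(T)=O(V(T))$.

Write $\Delta=D(\mathbf y^+)-D^*$, so that $\Delta\le\|\mathbf s\|\|\mathbf y^+-\mathbf y^*\|$.

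In case (i), the dual iterates are bounded. Then (10) gives $(V^+)^2=O(V-V^+)$, which implies $V(T)=O(1/T)$.

In case (ii), the hypotheses give $V(0)\le\chi LR^2$, with $\chi\ge1$ depending only on the weights, $\mu$, and $L$. Apply (2) at $\mathbf y^*+(\mathbf y^+-\mathbf y^*)/\chi$. By convexity, $\|\mathbf y^+-\mathbf y^*\|^2\le2\Lambda\chi\Delta$, and hence $\Delta\le2\Lambda\chi\|\mathbf s\|^2$. Now (10) gives $V-V^+\ge K''V^+/(2\Lambda\chi)$, which proves (3). □

### C. Proof of Theorem 2

Rescale so that $L=R=1$. Put $F_0=\sum_if_i^0$, and note that $\|\nabla F(0)\|\le2$.

Call a number *moderate* if it lies in $[\Xi^{-C},\Xi^C]$. Call a probability *negligible* if it is at most $\exp(-m/\Xi^C)$ whenever $m\ge\Xi^C$. Since $n\le\Xi$, negligibility survives multiplication by $(m\Xi)^{Cn}$.

**Step 1: Robust feasibility.** We claim that the following hold outside a negligible event, with $A_0=Cn/\varepsilon^2$.

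(G1) For all $w_1,\dots,w_n$, there is $x$ with $\|x\|\le A_0\sum_i\|w_i\|$ and $x-w_i\in U_i\mathcal C_i$ for every $i$.

(G2) Some unit vector $e\in\mathcal C_o:=\bigcap_iU_i\mathcal C_i$ satisfies $\langle e,\nabla F(0)\rangle\le-\sqrt\varepsilon r/8$.

Consider any $n$ cones whose codimensions sum to at most $1-\varepsilon/2$. By Lemma 1(a), their variables $N$ sum to at most $(1-\varepsilon/4)m$, except with probability $p=Cne^{-\varepsilon^2m/(Cn^2)}$. By Lemma 1(c) and Markov's inequality, their randomly rotated intersection has $\delta\le1-\varepsilon/8$, except with probability $2p$. In particular, it is nonzero.

Apply this to $\mathcal C_o$, whose law is rotation invariant and independent of $a$. Concentration of $\|P_{\mathcal C_o}\theta\|^2$ gives $\|P_{\mathcal C_o}(-\nabla F(0))\|\ge\frac{\sqrt\varepsilon}4\|\nabla F(0)\|$ outside a negligible event. Also, $\|\nabla F(0)\|\ge r/2$ except with probability $2^{-m}$. This proves (G2).

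For (G1), fix $i$ and define the closed convex set
$$\mathcal Z=U_i^\top\bigcap_{j\ne i}U_j\mathcal C_j-(\mathcal C_i\cap\mathbb B(1)).$$
Fix $w$ with $\|w\|=\varepsilon/4$. If $-w\in\mathcal C_i$, then $w\in\mathcal Z$. Otherwise, the compact convex set $w+(\mathcal C_i\cap\mathbb B(1))$ avoids $0$ and generates a closed cone $\mathcal C'$. Since $\mathrm{dist}(\theta,\mathcal C')\le\mathrm{dist}(\theta,\mathcal C_i)+\varepsilon/4$, we have $\delta(\mathcal C')\le\delta(\mathcal C_i)+\varepsilon/2$. A nonzero point of $U_i\mathcal C'\cap\bigcap_{j\ne i}U_j\mathcal C_j$ certifies that $w\in\mathcal Z$. Thus $\mathbb P\{w\notin\mathcal Z\}\le2p$.

Let $s\le1/2$. If $\mathcal Z\not\supseteq\mathbb B(s\varepsilon/4)$, separation shows that $\mathcal Z$ misses a cap of the sphere of radius $\varepsilon/4$. This cap has relative measure at least $\mathbb P\{\theta_1\ge s\}\ge e^{-2s^2m}/(Cm)$. By Fubini's theorem,
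$$\mathbb P\{\mathcal Z\not\supseteq\mathbb B(s\varepsilon/4)\}\le Cm\,e^{2s^2m}p .$$
This is negligible when $s$ is a small absolute multiple of $\varepsilon/n$.

By scaling, each $w_i$ then admits $x^{(i)}\in\bigcap_{j\ne i}U_j\mathcal C_j$ with $x^{(i)}-w_i\in U_i\mathcal C_i$ and $\|x^{(i)}\|\le(1+4/(s\varepsilon))\|w_i\|$. The point $x=\sum_ix^{(i)}$ proves (G1).

Let $\Omega$ be the set of $(a,U)$ satisfying $\|a\|\le r$, (G1), and (G2). Put
$$\zeta=2nA_0\sigma,\qquad c_*=\frac{\varepsilon r^2}{512\kappa},\qquad M=\frac{6\kappa}\sigma .$$
We fix $C_0$ large enough that $\zeta+2\sigma\le r/2$ and $5\kappa\zeta\le c_*$. For $(a,U)\in\Omega$ and $\mathbf b\in\mathcal B_1$, (G1) gives a feasible point in $\mathbb B(\zeta)$.

Next, given $\mathbf y$, apply (G1) with $w_i=b_i-\sigma y_i/\|y_i\|$, where $0/0=0$. The resulting $x$ satisfies $x+\sigma y_i/\|y_i\|\in\mathcal X_i$. Hence $D(\mathbf y)\ge-F(x)+\sigma\sum_i\|y_i\|$. Moreover, $D^*\le D(0)=-\min F$, and $F(x)-\min F\le\kappa\|\nabla F(x)\|^2/2\le9\kappa/2$. Therefore
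$$D(\mathbf y)\le D^*+1\ \Longrightarrow\ \max_i\|y_i\|\le M. \tag{11}$$

**Step 2: Smooth penalized problems.** Until the limit in Step 5, assume that $F_0$ is $C^\infty$. Call $p_i$ *admissible* if it is $C^\infty$, convex, nonnegative, $M$-Lipschitz, and zero on $\mathcal K_i$. Moreau envelopes of admissible functions are admissible. All estimates below are uniform over these choices. Define
$$v(\mathbf b)=\min_x\Big\{F(x)+\sum_ip_i\big(U_i^\top(x-b_i)\big)\Big\}. \tag{12}$$
At the minimizer $x$, put $z_i=U_i^\top(x-b_i)$ and
$$H_0=\nabla^2F(x),\qquad H_i=U_i\nabla^2p_i(z_i)U_i^\top,\qquad J=\Big(\sum_{i=0}^nH_i\Big)^{-1}.$$
The function $v$ is $C^\infty$ and convex, $\|\nabla_{b_i}v\|\le M$, and
$$\mathbf w^\top\nabla^2v\,\mathbf w=\min_\xi\Big\{\xi^\top H_0\xi+\sum_{i\ge1}(\xi-w_i)^\top H_i(\xi-w_i)\Big\}. \tag{13}$$

Let $\mathbb P_G$ be the law obtained by replacing $a$ and $b_i$ with $N(0,r^2I/m)$ and $N(0,\sigma^2I/m)$ vectors. Stirling's formula gives
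$$\mathbb P\le(Cm)^{n+1}\,\mathbb P_G. \tag{14}$$
Write $\Omega_2=\{(a,U)\in\Omega,\ \mathbf b\in\mathcal B_2\}$.

**Step 3: The solution responds in many directions.** With $c_1=c_*/(272\kappa^2)$, we show that
$$\mathbb P_G\big(\Omega_2\cap\{\operatorname{tr}J<c_1m\}\big)\ \text{ is negligible.} \tag{15}$$

Replacing every $(b_i,U_i)$ by $(Ob_i,OU_i)$, with an independent Haar $O$, preserves the law. It also preserves $\mathcal B_2$ and (G1). So fix data satisfying $\|a\|\le r$, $\mathbf b\in\mathcal B_2$, and (G1), and vary only $O$.

Let $p$ be the total penalty in (12). In rotated coordinates, $x=x(O)$ minimizes $F(Ox)+p(x)$. Put
$$y=\nabla p(x)=-O^\top\nabla F(Ox),\qquad\text{so that}\quad\|y+O^\top\nabla F(0)\|\le\|x\| .$$
The point $x_0\in\mathbb B(\zeta)$ given by (G1) for $\mathbf w=\mathbf b$ is a zero of $p$. Hence $\langle x,y\rangle\ge\langle x_0,y\rangle\ge-\zeta\|y\|$. Strong convexity gives $\|x\|^2/\kappa\le2\|x\|+\zeta(2+\|x\|)$. Thus, for every $O$,
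$$\|x\|\le3\kappa,\qquad\|y\|\le5\kappa. \tag{16}$$

Suppose that the rotated data satisfy (G2). Then a unit vector $e\in\mathcal C_o$ has $\langle e,y\rangle\ge\sqrt\varepsilon r/8-\|x\|$. The point $x_0+re/2$ is also a zero of $p$, so
$$\langle x,y\rangle\ge\tfrac r2\max\{\langle e,y\rangle,0\}-5\kappa\zeta .$$
Considering separately $\|x\|\le\sqrt\varepsilon r/16$ and its complement gives
$$\langle x,y\rangle+\|x\|^2/\kappa\ge c_*. \tag{17}$$

Express $H_0$ and $J$ in the rotated coordinates, and differentiate the optimality condition along $Oe^{sW}$. With $q_W=Wy+H_0Wx$,
$$\dot x=-Jq_W,\qquad\dot y=-(I-H_0J)q_W .$$
Let $Z=xy^\top-yx^\top$. Its derivative factors through $q_W\in\mathbb R^m$, so it has rank at most $m$. By (16) and $\|J\|\le\kappa$, Lemma 2 applies with $\ell=200\kappa^3$.

Summation over an orthonormal basis of skew-symmetric matrices gives
$$\operatorname{tr}Z'=2\sum_W\big[\langle\dot x,Wy\rangle-\langle\dot y,Wx\rangle\big]=2\sum_W\big[\langle Wx,q_W\rangle-q_W^\top Jq_W\big].$$
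Use the identity $\sum_W(W\xi)(W\xi')^\top=\frac12(\langle\xi,\xi'\rangle I-\xi'\xi^\top)$ together with $I/\kappa\preceq H_0\preceq I$. We obtain
$$\operatorname{tr}Z'\ge(m-1)\big(\langle x,y\rangle+\|x\|^2/\kappa\big)-2(\|x\|^2+\|y\|^2)\operatorname{tr}J .$$
Under (17), the right side is at least $c_*m/2-68\kappa^2\operatorname{tr}J$. By Lemma 2, $\operatorname{tr}Z'\le c_*m/4$ outside a negligible event. This proves (15).

**Step 4: The Hessian at a typical point.** For fixed $U$, the relations
$$a=\nabla F_0(x)+\sum_iU_i\nabla p_i(z_i),\qquad b_i=x-U_iz_i$$
define a diffeomorphism $(x,\mathbf z)\mapsto(a,\mathbf b)$ with absolute Jacobian $\det(\sum_{i=0}^nH_i)$. Under $\mathbb P_G$, the density of $(x,\mathbf z,U)$ is therefore proportional to
$$\exp\Big(-\frac{m\|a\|^2}{2r^2}-\sum_i\frac{m\|b_i\|^2}{2\sigma^2}\Big)\det\Big(\sum_{i=0}^nH_i\Big).$$

Condition on $(x,\mathbf z)$. By (16), only $\|x\|\le3\kappa$ and $\|z_i\|\le5\kappa$ can occur on $\Omega_2$. Given also $(U_j)_{j\ne i}$, the law of $U_i$ has the form in Lemma 3, with
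$$Q=\frac{xz_i^\top}{\sigma^2}-\frac1{r^2}\Big(\nabla F_0(x)+\sum_{j\ne i}U_j\nabla p_j(z_j)\Big)\nabla p_i(z_i)^\top .$$
The nuclear norm of $Q$ has a moderate upper bound.

Let $c=c_1/(4\kappa)$ and $k=\lfloor(1-c)m\rfloor$. Select the $k$ largest among all eigenvalues of the $n$ matrices $\nabla^2p_i(z_i)$. Let $\vartheta$ be the smallest selected value, and let $\mathcal S_i$ be spanned by the selected eigenvectors of the $i$th matrix. These objects depend only on $\mathbf z$.

For each $i$, apply Lemma 3 with $\mathcal S=\mathcal S_i$ and $\mathcal T=\sum_{j\ne i}U_j\mathcal S_j$. Outside a negligible event, there is a fixed moderate $\rho\le1$ such that
$$\Big\|\sum_is_i\Big\|^2\ge\rho^2\sum_i\|s_i\|^2\quad\forall s_i\in U_i\mathcal S_i. \tag{18}$$

By (18), the matrix $\sum_{i\ge1}H_i\succeq\vartheta\sum_iP_{U_i\mathcal S_i}$ has $k$ eigenvalues of size at least $\vartheta\rho^2$. If $\vartheta>0$ and $cm\ge1$, then
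$$\operatorname{tr}J\le(m-k)\kappa+\frac m{\vartheta\rho^2}\le\frac{c_1m}2+\frac m{\vartheta\rho^2}.$$
Thus $\operatorname{tr}J\ge c_1m$ forces $\vartheta\le2/(c_1\rho^2)$.

Also by (18), every $\mathbf w$ admits $\xi$ with $\|\xi\|\le\|\mathbf w\|/\rho$ and $\xi-w_i\perp U_i\mathcal S_i$ for all $i$. Inserting this $\xi$ into (13) gives $\|\nabla^2v\|\le(1+4n\vartheta)/\rho^2$. Together with (15), this yields moderate $\Lambda_0\ge1$ and $c_2$ such that, for $m\ge\Xi^C$,
$$\mathbb P_G\big(\Omega_2\cap\{\|\nabla^2v(\mathbf b)\|>\Lambda_0\}\big)\le e^{-c_2m}. \tag{19}$$

**Step 5: Global growth.** The function $v_\tau$ is obtained from (12) by replacing each $p_i$ with its Moreau envelope, so it also satisfies (19). Choose a moderate $\tau$ as in Lemma 4 with $n\tau(2\Lambda_0+8M/\sigma)\le c_2/2$. Integrate Lemma 4 over $(a,U)\in\Omega$, and use (14) and Step 1. Under the original law, outside a negligible event, $(a,U)\in\Omega$ and (7) holds.

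We now remove the smoothing. Take a symmetric mollifier supported in $\mathbb B(1/j)$. Convolving it with $M(\mathrm{dist}(\cdot,\mathcal K_i)-1/j)_+$ gives admissible penalties. Mollify $F_0$ as well, and add a linear term to preserve $\nabla F_0(0)$. This leaves $\mu$, $L$, and $\Omega$ unchanged. The resulting value functions $v^{(j)}$ converge pointwise to the value function $v^\infty$ with penalties $M\,\mathrm{dist}(\cdot,\mathcal K_i)$.

The probability bound is uniform in $j$. By the reverse Fatou lemma, with the same bound, $(a,U)\in\Omega$ and (7) holds for infinitely many $j$. Along a subsequence, the bounded gradients $\nabla v^{(j)}(\mathbf b)$ converge to a vector $-\mathbf y^*$. Hence
$$v^\infty(\mathbf b+\mathbf w)\le v^\infty(\mathbf b)-\langle\mathbf y^*,\mathbf w\rangle+\frac{\|\mathbf w\|^2}{2\tau}\quad\forall\mathbf w .$$

The minimax theorem gives
$$v^\infty(\mathbf b+\mathbf w)=\max_{\|y_i\|\le M}\{-D(\mathbf y)-\langle\mathbf y,\mathbf w\rangle\}.$$
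By (11), $v^\infty(\mathbf b)=-D^*$. Whenever $D(\mathbf y)\le D^*+1$, it follows that
$$D(\mathbf y)-D^*\ge\sup_{\mathbf w}\Big\{\langle\mathbf y^*-\mathbf y,\mathbf w\rangle-\frac{\|\mathbf w\|^2}{2\tau}\Big\}=\frac\tau2\|\mathbf y-\mathbf y^*\|^2 .$$
By (11) and lower semicontinuity, $D$ has a minimizer, which must be $\mathbf y^*$. This proves (2) with the moderate constant $\Lambda=1/\tau$. Step 1 supplies a feasible point in $\mathbb B(1)$, so Theorem 1(ii) gives (3). □

### D. Proof of Theorem 3

The vectors $w_i=U_i^\top b_i$ are rotation invariant and independent of each other and of the rotations. Let $\mathcal C_i'$ be the closure of $\mathcal K_i+\mathbb R_+w_i$. Then $\mathcal X_i\subseteq U_i\mathcal C_i'$.

The polar of $\mathcal C_i'$ is the intersection of $\mathcal K_i^\circ$ with a uniformly rotated half-space, and a half-space has $N\in\{0,1\}$. By Lemma 1(b) and (c), the variable $N(\mathcal C_i')$, averaged over $w_i$, stochastically dominates $N(\mathcal K_i)-1$. Thus, averaged over all the data,
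$$\mathbb P\Big\{N\Big(\bigcap_iU_i\mathcal C_i'\Big)<m\Big\}\le\mathbb P\Big\{\sum_iN(\mathcal K_i)<m+n\Big\}\le Cne^{-\varepsilon^2m/(Cn^2)} .$$
The last inequality follows from Lemma 1(a) if $m\ge2n/\varepsilon$, and is trivial otherwise.

The polar of a nonzero cone lies in a half-space, so such a cone has $\mathbb P\{N<m\}\ge1/2$. Hence $\mathcal X_o\subseteq\{0\}$, except with twice the probability above. Finally, some $i$ has $\delta(\mathcal K_i)\ge1/n$. For this $i$,
$$\mathbb P\{0\in\mathcal X_i\}=\mathbb P\{N(\mathcal K_i)=0\}\le Ce^{-m/(Cn^2)}.\qquad\square$$

## References

[1] S. Cheng, S. Liang, Y. Fan, and Y. Hong, "Distributed gradient tracking for unbalanced optimization with different constraint sets," *IEEE Trans. Autom. Control*, vol. 68, no. 6, 2023.

[2] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

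[3] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, vol. 66, no. 1, 2021.

[4] O. E. Akgün, A. K. Dayı, S. Gil, and A. Nedić, "Projected push-pull for distributed constrained optimization over time-varying directed graphs," arXiv:2310.06223.

[5] F. Shahriari-Mehr and A. Panahi, "Double averaging and gradient projection: Convergence guarantees for decentralized constrained optimization," arXiv:2210.03232.

[6] E. Yazdandoost Hamedani and N. S. Aybat, "Multi-agent constrained optimization of a strongly convex function over time-varying directed networks," arXiv:1706.07907.

[7] S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed, "Decentralized proximal gradient algorithms with linear convergence rates," *IEEE Trans. Autom. Control*, vol. 66, no. 6, 2021.

[8] F. Deutsch and H. Hundal, "The rate of convergence of Dykstra's cyclic projections algorithm: The polyhedral case," *Numer. Funct. Anal. Optim.*, vol. 15, 1994.

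[9] C. H. J. Pang, "Linear convergence of distributed Dykstra's algorithm for sets under an intersection property," arXiv:1812.03773.

[10] X. Wang and T. K. Pong, "Convergence rate analysis of a Dykstra-type projection algorithm," arXiv:2301.03026.

[11] I. Necoara and O. Fercoq, "Linear convergence of dual coordinate descent on non-polyhedral convex problems," arXiv:1911.06014.

[12] I. Anagnostides and T. Sandholm, "Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis," in *Proc. NeurIPS*, 2024.

[13] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," arXiv:1610.03082.

[14] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, no. 3, 2014.

[15] M. B. McCoy and J. A. Tropp, "The achievable performance of convex demixing," arXiv:1309.7478.

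[16] J. P. Boyle and R. L. Dykstra, "A method for finding projections onto the intersection of convex sets in Hilbert spaces," in *Advances in Order Restricted Statistical Inference*. Springer, 1986.

[17] Y. V. Fyodorov and P. Le Doussal, "Topology trivialization and large deviations for the minimum in the simplest random optimization," *J. Stat. Phys.*, vol. 154, 2014.

[18] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*. Amer. Math. Soc., 1995.

[19] R. Schneider and W. Weil, *Stochastic and Integral Geometry*. Springer, 2008.

[20] M. L. Eaton, *Group Invariance Applications in Statistics*. Inst. Math. Statist., 1989.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.
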